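# The Price of Universality for Bounded-Optimal Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Russell and Subramanian (1995) state that a single doubling program, run on a machine that is faster by a constant factor, matches in the worst case every program designed for a particular distribution of heralded deadlines. We show that this is false, and that no other program can take its place: a task with two black-box rules has no universal program for the family of Poisson deadlines. We then determine how much of the guarantee can be recovered. Suppose that losses lie in $[0,1]$, that programs may randomize, and that scheduling overhead is ignored. If a specialized program has worst-case expected loss $\epsilon$, the exact guarantee of the doubling program is $\epsilon\ln(e/\epsilon)$. For any fixed speed-up $k\ge4$, the best guarantee of any program is $\Theta(\epsilon\sqrt{\log(1/\epsilon)})$ as $\epsilon\to0$, even if the agent can check its answers. When deadlines are at most $T$, the optimal factor over all tasks is $\Theta\big(1+\sqrt{\min\{\log(1/\epsilon),\log T/\log k\}}\big)$. The upper bound is an existence result; we do not bound the cost of designing the program.

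## 1. Introduction

A real-time agent is often designed before anyone knows how much time it will be given. Russell and Subramanian (1995) offered an attractive answer to this difficulty. One runs the best programs for deadlines $1,2,4,\ldots$ in turn, and acts when a *herald* announces that time is up. Their Theorem 10 states that the result is *universally asymptotically bounded-optimal* (UABO): with a constant speed-up, it does as well as any program under any deadline distribution. When the components are exactly optimal, the constant is four.

The meaning of such a guarantee depends on how uncertainty about the environment is combined with uncertainty about the deadline. There are three natural criteria:

- *Average case*: take the expected loss over both.
- *Worst case at each deadline*: draw the deadline, then choose the environment that is worst for it.
- *Worst case overall*: choose the environment, then draw the deadline.

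The doubling argument is sound for the first two. The third is the one that Russell and Subramanian adopt in their Definition 13. It describes, for example, a mail sorter that must have a low error rate on each of several mail streams. Under this criterion, a program that knows the deadline distribution can favour one stream when interrupted early and another when interrupted late. The right balance depends on the distribution.

We establish three things about the third criterion, in the model of section 3:

1. UABO programs need not exist, even for Poisson deadlines (Theorem 1).
2. With optimal randomized components and any fixed speed-up of at least four, doubling turns a loss of $\epsilon$ into at most $\epsilon\ln(e/\epsilon)$, and this is exact (Theorem 2).
3. At such a speed-up, the best achievable loss is of order $\epsilon\sqrt{\log(1/\epsilon)}$ for small $\epsilon$ (Theorems 3 and 4). To hold the increase to a factor $\rho$, for all tasks, all $\epsilon$ and all deadlines up to $T$, the speed-up must be $T^{\Omega(1/\rho^2)}$ (Corollary 1).

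Section 2 reviews earlier work, and section 3 gives the definitions. Section 4 proves the first two claims and section 5 proves the third. We close with some open questions.

## 2. Historical Perspective

The doubling construction is due to Russell and Zilberstein (1991), who used it to make contract algorithms interruptible. Zilberstein, Charpillet and Chassaing (2003) showed that its factor of four is optimal among deterministic schedules. More recently, Angelopoulos, Bienkowski, Dürr and Simon (2024) found the exact benefit of a predicted deadline distribution for schedules that retain this factor. These guarantees concern the length of the longest completed run, so answers are totally ordered by the time spent on them. Our results concern answers that are ranked differently in different environments.

Luby, Sinclair and Zuckerman (1993) proved that universal restart strategies for Las Vegas algorithms cost a logarithmic factor. There the unknown object is the runtime distribution, and the cost is paid in time. Here the unknown object is the deadline distribution, and the cost is a loss of quality that a constant speed-up does not remove.

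The closest relative of our square-root bound is *universal set cover*, in which each of $N$ elements is assigned to a covering set before the demand is known. Jia, Lin, Noubir, Rajaraman and Sundaram (2005) showed that the best ratio is $\sqrt N$ up to logarithmic factors. Our lower bound borrows from that setting the use of sets with small pairwise intersections. An answer computed for one deadline can be reused at later ones, so we also need the intersections to stay small when the sets are shifted. Quadratic curves are a standard source of this property in signal design (Titlebaum & Sibul, 1981).

Our upper bound applies the minimax theorem and then answers the adversary by sampling from its own mixed strategy. We take this idea from work on stable lotteries for committee selection (Cheng, Jiang, Munagala & Wang, 2019).

## 3. Tasks, Machines and Programs

We consider a single episode with a heralded deadline. It is convenient to work with *loss*, which is one minus quality. Deadlines and speed-up factors are positive integers, and $kM$ denotes the machine $M$ running $k$ times faster.

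### 3.1 Specifying tasks and programs

**Definition 1** *Task: a nonempty set $\mathbf E$ of environments, finite nonempty sets $\mathbf R_1\subseteq\mathbf R_2\subseteq\cdots$, and a loss $\ell(r,E)\in[0,1]$ for each $r\in\bigcup_t\mathbf R_t$ and $E\in\mathbf E$.*

Here $\mathbf R_t$ is the set of deterministic procedures that $M$ can complete in $t$ steps. An environment may draw its problem instance at random, in which case $\ell$ is an expected loss. A *lottery* is an element of $\Delta(\mathbf R_t)$, the set of probability distributions on $\mathbf R_t$. We extend $\ell$ linearly to lotteries.

A program may toss coins. If it runs on $kM$ and the herald arrives at time $t$, it behaves as some lottery $x_t\in\Delta(\mathbf R_{kt})$. Conversely, a program may draw procedures from lotteries, run them in sequence, and answer the herald with any stored result. As in the original construction, the sequence may be infinite, and only the procedures themselves consume time.

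### 3.2 Performance measures

**Definition 2** *Worst-case loss: for a deadline distribution $\mu$,*
$$L_\mu(l,kM)=\sup_{E\in\mathbf E}\sum_t\mu(t)\,\ell(x_t,E),\qquad \mathrm{opt}(\mu)=\inf_l L_\mu(l,M).$$

An environment class supplies one task for each complexity $n$, and we let programs know $n$. Definitions 13 and 15 of Russell and Subramanian then take the following form.

**Definition 3** *Universality: a program $l$ is asymptotically bounded-optimal (ABO) for $\mu$ if there are $k$ and $n_0$ such that $L_\mu(l,kM)\le\mathrm{opt}(\mu)$ at every complexity $n>n_0$. It is UABO for a family of distributions if it is ABO for each member.*

Note that $k$ and $n_0$ may depend on $\mu$.

For a fixed deadline $t$, the best worst-case loss is
$$w(t)=\min_{y\in\Delta(\mathbf R_t)}\ \sup_{E}\ \ell(y,E).$$
The minimum exists by compactness, and we call a minimizer a *minimax lottery*. The function $w$ is nonincreasing.

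**Lemma 1** *Let $y_1,\ldots,y_m\in\Delta(\mathbf R_t)$ and $z_1,\ldots,z_m\ge0$. If $\sum_i z_i\ell(y_i,E)\le a$ for all $E$, then $w(t)\sum_i z_i\le a$.*

This follows by mixing the $y_i$ with weights proportional to the $z_i$. Let $F$ be the cumulative distribution function of $\mu$. Applying the lemma to the lotteries $x_1,\ldots,x_t$ of a program on $M$, with weights $\mu(1),\ldots,\mu(t)$, gives
$$F(t)\,w(t)\le\mathrm{opt}(\mu).\tag{1}$$

### 3.3 Rule machines

Our upper bounds hold for every task. Our examples use the black-box rules of Russell and Subramanian's section 4, with more freedom for the program.

A *rule machine* has finitely many rules, each with a fixed positive runtime. The agent must execute either the recommendation of a completed rule or a null action of loss 1. It may order and interleave rules as it pleases, and all other computation is free. It cannot inspect the instance or the recommendations. In a rule machine *with checking*, each rule has loss 0 or 1 on each instance, and the agent is told which when the rule completes. In both cases $\mathbf R_t$ is a finite set of decision trees, so Definition 1 applies.

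Two of our examples use widely separated runtimes. Given $k$, put $B=2k+1$. A rule has *rank* $c\ge1$ if its runtime is $B^c$, and we write $\tau_c=2B^c$. The following lemma is proved in the appendix.

**Lemma 2** *(a) If $M$ runs a sequence of rules of strictly increasing rank, then at time $\tau_c$ it has completed exactly those of rank at most $c$. (b) By time $\tau_c$, a program on $kM$ has completed no rule of rank above $c$, and at most $2k$ rules of rank $c$.*

## 4. The Limits of Doubling

We first show that exact universality can be unattainable. We then find what the doubling program does achieve.

### 4.1 Poisson deadlines

Let $\mathcal P$ be the family of Poisson distributions conditioned to be positive:
$$\mu_\theta(t)=\frac{\theta^t}{t!\,(e^\theta-1)},\qquad t\ge1,\ \theta>0.$$

**Theorem 1** *There is an environment class on a rule machine, with two rules and two environments at each complexity $n\ge2$, such that:*

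*(a) Every fixed deadline has a program that is optimal for all $n$, and every $\mu\in\mathcal P$ has a program that is optimal for all large $n$.*

*(b) For every program $l$, every $k$, and any two distinct members of $\mathcal P$, at each sufficiently large $n$ at least one of the two has $L_\mu(l,kM)>\mathrm{opt}(\mu)$.*

*Consequently, no program is UABO for $\mathcal P$.*

**Proof:** At complexity $n$, let $\delta=2^{-n^2}$ and use the following rules.

| Rule | Runtime | Loss in $E_1$ | Loss in $E_2$ |
|---|---|---|---|
| $a$ | $1$ | $\frac1{2(1-\delta)}$ | $1-\frac1{2(1-\delta)}$ |
| $b$ | $n$ | $0$ | $1$ |

A program behaves identically in the two environments. The two losses of each rule sum to 1, and those of the null action sum to 2. The worst-case loss is therefore at least $1/2$. It equals $1/2$ exactly when the program returns $b$ with overall probability $\delta$ and $a$ with probability $1-\delta$.

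For a fixed deadline $t<n$, it is optimal to run $a$. For $t\ge n$, it is optimal to run $b$ with probability $\delta$ and $a$ otherwise. For $\mu\in\mathcal P$, we have $1-F(n)\ge\mu(n+1)\ge\delta$ when $n$ is large. The program runs $a$, then runs $b$ with probability $\delta/(1-F(n))$, and returns the last completed rule. Its loss is $1/2$. This proves (a).

For (b), let the parameters be $\theta<\theta'$. Let $\beta_t$ be the probability that $l$ on $kM$ returns $b$ when heralded at $t$. Then $\beta_t=0$ for $t<n/k$. When $n$ is large, $\mu_\theta(t)<\mu_{\theta'}(t)$ for every $t\ge n/k$. Hence the sums
$$\sum_t\mu_\theta(t)\beta_t\qquad\text{and}\qquad\sum_t\mu_{\theta'}(t)\beta_t$$
are either both zero or unequal. They cannot both be $\delta$.

Finally, $\mathcal P$ is uncountable, so a UABO program would use the same $k$ for two of its members. This contradicts (b). $\square$

Part (a) supplies all the components that the doubling construction requires, so Theorem 1 contradicts Theorem 10 of Russell and Subramanian. Their argument compares worst-case performance profiles, which controls $\sum_t\mu(t)\sup_E\ell(x_t,E)$. For a competing program, this can be much larger than $\sup_E\sum_t\mu(t)\ell(x_t,E)$.

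The failure of doubling does not depend on allowing coins. Among deterministic programs for the task above, running $a$ is optimal for every fixed deadline. The resulting doubling program has loss above $1/2$ at every speed. Yet for $\mu(t)=2^{-t}$, a deterministic program attains $1/2$ by running both rules and returning $b$ exactly when $t>n^2$.

### 4.2 The exact guarantee of doubling

A *doubling program* has stages $j=0,1,\ldots$. Stage $j$ is allotted exactly $2^j$ steps and runs a procedure drawn from a minimax lottery on $\mathbf R_{2^j}$. The program answers with the last completed stage.

**Theorem 2** *Let $k\ge4$ and $0<\epsilon\le1$. In every task, every doubling program $l$ satisfies*
$$L_\mu(l,kM)\le\epsilon\ln(e/\epsilon)\quad\text{whenever }\mathrm{opt}(\mu)\le\epsilon.$$
*For each $k$ and $\epsilon$, no smaller bound is valid, however the minimax lotteries are chosen.*

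**Proof:** Stages $0,\ldots,\lceil\log_2t\rceil$ take fewer than $4t$ steps. The loss at deadline $t$ is therefore at most $w(t)$ in every environment. By Equation 1,
$$L_\mu(l,kM)\le\sum_{t:\,\mu(t)>0}\mu(t)\min\{1,\epsilon/F(t)\}\le\int_0^1\min\{1,\epsilon/u\}\,du=\epsilon\ln(e/\epsilon).$$

For tightness, fix $N$ and $0<\eta<1$. Put $h_c=\min\{1,\epsilon N/c\}$, and let $\mu$ be uniform on $\tau_1,\ldots,\tau_N$. There are environments $E_1,\ldots,E_N$, and two rules of each rank $c\le N$:

- Rule $g_c$ has loss $h_i$ in $E_i$ if $c\le i$, and loss 0 otherwise.
- Rule $s_c$ has loss $(1-\eta)h_c$ in every environment.

By Lemma 2(a), the sequence $g_1\ldots g_N$ has loss $(i/N)h_i\le\epsilon$ in $E_i$. Thus $\mathrm{opt}(\mu)\le\epsilon$.

Consider a stage in which the highest affordable rank is $c$. Rule $s_c$ guarantees loss $(1-\eta)h_c$. In $E_c$, no affordable $s$-rule does better, while the null action and all affordable $g$-rules do strictly worse. A minimax lottery therefore never returns a $g$-rule.

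By Lemma 2(b), the loss of the doubling program at $\tau_c$ is then at least $(1-\eta)h_c$. Its overall loss is at least $(1-\eta)N^{-1}\sum_c h_c$, which tends to $\epsilon\ln(e/\epsilon)$ as $N\to\infty$ and $\eta\to0$. $\square$

When there is only one environment, $\mathrm{opt}(\mu)\ge\sum_t\mu(t)w(t)$, and the same proof shows that doubling loses nothing. The average-case result and the original mail-sorter experiments are thus unaffected.

## 5. The Price of Universality

The shortfall in Theorem 1 is small. This is unavoidable if $k$ is chosen after $\mu$: doubling on $4kM$ has loss at most $w(k)\le\mathrm{opt}(\mu)/F(k)$, and this bound tends to $\mathrm{opt}(\mu)$. A designer, however, must choose the machine before the distribution is known, as the factor of four was meant to allow. We therefore fix $k$ first.

**Definition 4** *Price of universality: $\Pi(\epsilon,k,T)$ is the infimum of the numbers $\rho$ for which every task has a program $l$ such that $L_\mu(l,kM)\le\rho\epsilon$ for all $\mu$ on $\{1,\ldots,T\}$ with $\mathrm{opt}(\mu)\le\epsilon$.*

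### 5.1 A lower bound for all programs

In our example, each instance has a *difficulty* and a *key*. A rule solves all instances of difficulty below its rank. At its own rank it needs the right key. Each deadline distribution concentrates on the ranks belonging to one key, but the arrival time of the herald leaves many keys possible.

Let $p$ be an odd prime. The keys are the $p^2$ polynomials $\nu(i)=\alpha i^2+\beta i$ modulo $p$, with values taken in $\{0,\ldots,p-1\}$. The ranks belonging to $\nu$ are
$$C_\nu=\{\,2p(i-1)+\nu(i)+1\ :\ 1\le i\le p-1\,\}.$$
The union $C$ of these sets has $p(p-1)$ elements, all less than $2p^2$. Each element belongs to exactly $p$ keys, since for given $i$, $\nu(i)$ and $\alpha$ there is exactly one $\beta$.

For $c\in C_\lambda$ and $d\in C_\nu$, say that $(c,\lambda)$ *fails on* $(d,\nu)$ if $c<d$, or if $c=d$ and $\lambda\ne\nu$. The next lemma is proved in the appendix.

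**Lemma 3** *For any keys $\lambda$ and $\nu$, the sum of $2^{c-d}$ over all $c\in C_\lambda$ and $d\in C_\nu$ such that $(c,\lambda)$ fails on $(d,\nu)$ is less than 5.*

**Theorem 3** *Let $k\ge1$, let $p$ be an odd prime, and let $0<\epsilon\le4^{-p^2}$. There are a task on a rule machine and $p^2$ deadline distributions, supported on times at most $2(2k+1)^{2p^2}$, such that:*

*(a) For each distribution, some fixed sequence of rules on $M$ has worst-case loss at most $\epsilon$. On every instance, its loss is nonincreasing in time.*

*(b) Every program on $kM$ has worst-case loss at least $(p-1)\epsilon/10$ for one of the distributions.*

*If $p\ge4k$, then (b) also holds with checking.*

**Proof:** The task has the following parts.

- *Instances.* There is an instance $(d,\nu)$ for each key $\nu$ and each $d\in C_\nu$. There is also a trivial instance, on which every rule has loss 0.
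- *Rules.* For each key $\lambda$ and each $c\in C_\lambda$, there is a rule $(c,\lambda)$ of rank $c$. Its loss is 1 on the instances on which it fails, and 0 on the others. A final rule, of rank $2p^2$, always has loss 0.
- *Environments.* $E_\nu$ presents $(d,\nu)$ with probability $2^{-d}$ for each $d\in C_\nu$. Otherwise it presents the trivial instance.
- *Deadlines.* $\mu_\nu$ gives probability $(\epsilon/5)2^c$ to $\tau_c$ for each $c\in C_\nu$. These probabilities sum to less than $(\epsilon/5)4^{p^2}<1$. The remainder goes to $\tau_{2p^2}$.

For $\mu_\lambda$, run the rules $(c,\lambda)$ in increasing order of rank and then the final rule, returning the last one completed. Each rule solves every instance that its predecessors solve. By Lemma 2(a), the expected loss in $E_\nu$ is $\epsilon/5$ times the sum in Lemma 3. This proves (a).

For (b), fix a program $l$, an outcome of its coins, and a rank $c\in C$. Suppose that the herald arrives at $\tau_c$, and consider the $p$ instances $(c,\nu)$. By Lemma 2(b), the only rule that can finish in time and solve $(c,\nu)$ is the rule $(c,\nu)$.

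Without checking, the program returns the same rule on all these instances, so it solves at most $g=1$ of them.

With checking, consider a reference run in which every completed rule is reported to have failed. The actual run on instance $(c,\nu)$ agrees with the reference run until rule $(c,\nu)$ completes. The instance can therefore be solved only if the reference run completes that rule. By Lemma 2(b), at most $g=2k$ of the instances are solved.

Now evaluate $\mu_\nu$ in environment $E_\nu$. For each $c\in C_\nu$, deadline $\tau_c$ and instance $(c,\nu)$ occur together with probability $\epsilon/5$. Summing over keys and averaging over coins gives
$$\sum_\nu L_{\mu_\nu}(l,kM)\ \ge\ \frac\epsilon5\,|C|\,(p-g)\ =\ \frac\epsilon5\,p(p-1)(p-g).$$
There are $p^2$ keys, and $g\le p/2$ in both cases. Some term is therefore at least $(p-1)\epsilon/10$. $\square$

### 5.2 A matching upper bound

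Theorem 3 forces a factor of order $\sqrt{\log(1/\epsilon)}$, whereas doubling pays $\ln(e/\epsilon)$. The lower bound turns out to be the correct one. We keep the geometric schedule, but choose the lotteries for many stages jointly.

Fix a task and $k\ge4$, and let $b=k-2$. Stage $j\ge0$ is allotted $b^j$ steps and uses a lottery from $K_j=\Delta(\mathbf R_{b^j})$. At deadline $t$, the program returns the result of stage $j(t)=\lceil\log_bt\rceil$. This result is available on $kM$, because
$$\sum_{j\le j(t)}b^j<\frac{b^2}{b-1}\,t\le(b+2)\,t.$$
It remains to choose the lotteries.

**Definition 5** *Feasible demand: a finitely supported sequence $z_j\ge0$ for which there are lotteries $y_j\in K_j$, called witnesses, with $\sum_jz_j\ell(y_j,E)\le1$ for all $E$.*

Write $w_j=w(b^j)$ and $\bar\mu_j=\sum_{t:\,j(t)=j}\mu(t)$. We will use two kinds of feasible demand.

- **(D1)** If $\epsilon'>\mathrm{opt}(\mu)$, the restriction of $\bar\mu/\epsilon'$ to any finite set of stages is feasible. To obtain witnesses, take a program on $M$ with loss below $\epsilon'$, and average its lotteries over $\{t:j(t)=j\}$ according to $\mu$.
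- **(D2)** If $w_j>0$, the demand whose only nonzero entry is $z_j=1/w_j$ is feasible. A minimax lottery is a witness.

For $h\ge1$, define *level* $h$ to be the set of stages
$$I_h=\{j:2^{-h}<w_j\le2^{1-h}\}.$$
Each level is an interval. Applying Lemma 1 at the last stage of $I_h$ with nonzero demand shows that every feasible $z$ satisfies
$$\sum_{j\in I_h}z_j<2^h.\tag{2}$$
Minimax lotteries thus cost at most 2 per level, or $2N$ for $N$ levels. The main step is to improve this to $4\sqrt N$.

**Lemma 4** *Let $I$ be a union of at most $N$ levels, where $N\ge1$. There are lotteries $x_j\in K_j$, for $j\in I$, such that*
$$\sum_{j\in I}z_j\,\ell(x_j,E)\le4\sqrt N\tag{3}$$
*for every feasible demand $z$ and every environment $E$.*

**Proof:** The product $\prod_{j\in I}K_j$ is compact, and each pair $(z,E)$ imposes a closed linear constraint on finitely many of its factors. It therefore suffices to satisfy any finite set of these constraints. By the minimax theorem, it is then enough to show that, for any distribution $\pi$ on finitely many pairs, some $x$ satisfies (3) on average over $\pi$.

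Let $m=\lfloor2\sqrt N\rfloor$. Draw $m+1$ independent pairs from $\pi$, with demands $z^0,\ldots,z^m$. Let $E$ be the environment paired with $z^0$, and let $y^i_j$ be witnesses for $z^i$. We construct $x$ from samples $1,\ldots,m$ and evaluate it on $(z^0,E)$.

For $j\in I_h$, let
$$Z^i_j=\sum_{j'\in I_h,\ j'\le j}z^i_{j'}.$$
Call stage $j$ *supplied* if $\sum_{i=1}^mZ^i_j\ge2^h$. If level $h$ has a supplied stage, let $j_h$ be the first one. Let $u_h$ be the mixture of the lotteries $y^i_j$ with $1\le i\le m$, $j\in I_h$ and $j\le j_h$, using weights proportional to $z^i_j$. Then $u_h\in K_{j_h}$, so we may put $x_j=u_h$ at every supplied stage of the level. At unsupplied stages, let $x_j$ be a minimax lottery.

*Supplied stages.* The weights defining $u_h$ total at least $2^h$, so
$$2^h\,\ell(u_h,E)\le\sum_{i=1}^m\sum_{j\in I_h}z^i_j\,\ell(y^i_j,E).$$
By Equation 2, the left side bounds the contribution to (3) of the supplied stages of level $h$. Summing over levels and using the witness property for each $i$, all supplied stages together contribute at most $m$.

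*Unsupplied stages.* Fix a level $h$. For $0\le i\le m$, define
$$U^i=\sum_{j\in I_h}z^i_j\cdot\mathbf 1\Big[\sum_{i'\in\{0,\ldots,m\}\setminus\{i\}}Z^{i'}_j<2^h\Big].$$
Thus $U^0$ is the demand of $z^0$ at the unsupplied stages of this level.

If some $U^i$ is nonzero, let $j^*$ be the last stage that contributes a nonzero term to any of them. At $j^*$, some $m$ of the numbers $Z^i_{j^*}$ sum to less than $2^h$. The remaining one is less than $2^h$ by Equation 2. Hence
$$\sum_{i=0}^mU^i\le\sum_{i=0}^mZ^i_{j^*}<2^{h+1}.$$
The samples are exchangeable, so $\mathbb E[U^0]\le2^{h+1}/(m+1)$. A minimax lottery at this level has loss at most $2^{1-h}$. The expected contribution of the unsupplied stages of the level is therefore at most $4/(m+1)$.

Altogether, the expectation of the left side of (3) is at most
$$m+\frac{4N}{m+1}\le4\sqrt N.$$
Since $x$ is independent of $(z^0,E)$, some outcome of samples $1,\ldots,m$ gives an $x$ that meets this bound on average over $\pi$. $\square$

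The number of levels that matter depends on $\epsilon$ and $T$. Applying the lemma to blocks of growing size handles all their values at once.

**Theorem 4** *For every task and every $k\ge4$, there is a single randomized program $l$ such that, for all $\mu$ and all $0<\epsilon\le1$ with $\mathrm{opt}(\mu)\le\epsilon$,*
$$L_\mu(l,kM)\le28\,\epsilon\sqrt{\log_2(2/\epsilon)}.$$
*If $\mu$ is supported on $\{1,\ldots,T\}$, the same program also satisfies*
$$L_\mu(l,kM)\le14\,\epsilon\sqrt{1+\lceil\log_{k-2}T\rceil}.$$

**Proof:** At stages with $w_j=0$, use minimax lotteries, which incur no loss. Number the nonempty levels $1,2,\ldots$ in increasing order of $h$. The level numbered $s$ has $h\ge s$.

For $a\ge0$, put $f_a=(4^a+2)/3$. Let block $a$ consist of the levels numbered $f_a,\ldots,f_{a+1}-1$. It has at most $4^a$ levels. Choose its lotteries by Lemma 4, with $N=4^a$.

Fix an environment $E$. Applying (3) to the demands in (D1) and taking limits gives
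$$\sum_{j\text{ in block }a}\bar\mu_j\,\ell(x_j,E)\le2^{a+2}\epsilon.\tag{4}$$
Applying (3) to the demands in (D2) gives, for each stage $j$ in block $a$,
$$\ell(x_j,E)\le2^{a+2}w_j\le2^{a+3-f_a}.\tag{5}$$
The last expression is nonincreasing in $a$.

Let $\Lambda=\log_2(2/\epsilon)\ge1$, and let $A$ be the largest index with $f_A\le\Lambda$. Then $2^A<\sqrt{3\Lambda}$. By Equation 4, blocks $0,\ldots,A$ contribute less than $2^{A+3}\epsilon$ to the expected loss. By Equation 5, every stage in a later block has loss at most
$$2^{A+4-f_{A+1}}<2^{A+4-\Lambda}=2^{A+3}\epsilon.$$
These stages have total probability at most 1. The expected loss is therefore at most $2^{A+4}\epsilon<16\epsilon\sqrt{3\Lambda}$, which gives the first bound.

If deadlines are at most $T$, only the first $S=1+\lceil\log_bT\rceil$ stages are ever returned. Those with $w_j>0$ lie in blocks with $f_a\le S$. Summing Equation 4 over these blocks gives less than $8\epsilon\sqrt{3S}$, which proves the second bound. $\square$

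The lotteries depend on the task but not on the deadline distribution. For an environment class, they are chosen separately at each complexity.

### 5.3 Trading speed against loss

The two theorems determine the price of universality in all three parameters.

**Corollary 1** *For $0<\epsilon\le1$, $k\ge4$ and $T\ge1$,*
$$\Pi(\epsilon,k,T)=\Theta\left(1+\sqrt{\min\Big\{\log\frac1\epsilon,\ \frac{\log T}{\log k}\Big\}}\right),$$
*with absolute implied constants.*

**Proof:** The upper bound follows from Theorem 4, since $(k-2)^2\ge k$.

For the lower bound, let $q=\min\{\log_2(1/\epsilon),\log_kT\}$. A task in which every procedure has loss $\epsilon$ shows that $\Pi\ge1$, which suffices when $q<54$. Otherwise, Bertrand's postulate gives an odd prime $p$ with $\frac12\sqrt{q/6}<p\le\sqrt{q/6}$. Then $\epsilon\le4^{-p^2}$ and
$$2(2k+1)^{2p^2}\le k^{6p^2}\le T.$$
Theorem 3 gives $\Pi\ge(p-1)/10=\Omega(\sqrt q)$. $\square$

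In particular, a factor $\rho$ can be guaranteed for all tasks and all $\epsilon$ only if $k\ge T^{\Omega(1/\rho^2)}$.

For agents with checking, Theorem 4 still applies, and Theorem 3 applies once $\epsilon$ is small enough to allow $p\ge4k$. With $k\ge4$ fixed and deadlines unrestricted, their optimal factor is therefore also $\Theta(\sqrt{\log(1/\epsilon)})$ as $\epsilon\to0$.

## 6. Conclusions And Further Work

Under the worst-case definition of bounded optimality, a constant speed-up cannot replace knowledge of the deadline distribution. Exact universality fails already for Poisson deadlines. At any fixed speed-up of at least four, the unavoidable increase in a small loss $\epsilon$ is a factor of order $\sqrt{\log(1/\epsilon)}$. Doubling can pay the square of this factor, because its stages are optimized separately and may all be weak in the same environment.

Several questions remain. We have not tried to optimize the constants in Theorems 3 and 4. The distributions in Theorem 3 are irregular, and it would be useful to know which families admit a constant price. With checking, we have determined the price only when $\epsilon$ is small relative to $k$, and the full trade-off may differ from Corollary 1. Finally, Theorem 4 does not bound the size of the program or the effort needed to find it. For tasks with a compact description, these costs may add to the price.

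## Appendix: Additional Proofs

**Proof of Lemma 2:** Since $B\ge3$, rules of distinct ranks at most $c$ take at most $\sum_{i\le c}B^i<2B^c=\tau_c$ steps in total. A rule of higher rank takes at least $B^{c+1}>\tau_c$ steps. This gives (a).

By time $\tau_c$, the machine $kM$ has executed $2kB^c$ steps. This is less than $B^{c+1}$, and is enough for at most $2k$ rules of rank $c$. This gives (b). $\square$

**Proof of Lemma 3:** Every pair in the sum has $c\le d$. Each of $c$ and $d$ arises from an index $i$ in the definition of its set.

If the two indices differ, then $d-c\ge2p-(p-1)=p+1$. For each $c$, these pairs contribute at most $\sum_{s\ge p+1}2^{-s}=2^{-p}$. Their total is at most $(p-1)2^{-p}<1$.

If the indices are both $i$, failure requires $\lambda\ne\nu$, and we have
$$d-c\equiv\nu(i)-\lambda(i)\pmod p.$$
The polynomial $\nu-\lambda$ is nonzero and has no constant term, so it is nonconstant of degree at most two. It therefore takes each value at most twice. Each value of $d-c$ thus occurs at most twice, and these pairs contribute at most $2\sum_{s\ge0}2^{-s}=4$. $\square$

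## References

Angelopoulos, S., Bienkowski, M., Dürr, C., & Simon, B. (2024). Contract scheduling with distributional and multiple advice. arXiv:2404.12485.

Cheng, Y., Jiang, Z., Munagala, K., & Wang, K. (2019). Group fairness in committee selection. arXiv:1905.04438.

Jia, L., Lin, G., Noubir, G., Rajaraman, R., & Sundaram, R. (2005). Universal approximations for TSP, Steiner tree, and set cover. In *Proceedings of the 37th ACM Symposium on Theory of Computing*.

Luby, M., Sinclair, A., & Zuckerman, D. (1993). Optimal speedup of Las Vegas algorithms. *Information Processing Letters, 47*, 173–180.

Russell, S. J., & Subramanian, D. (1995). Provably bounded-optimal agents. *Journal of Artificial Intelligence Research, 2*, 575–609.

Russell, S. J., & Zilberstein, S. (1991). Composing real-time systems. In *Proceedings of the 12th International Joint Conference on Artificial Intelligence*.

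Titlebaum, E. L., & Sibul, L. H. (1981). Time-frequency hop signals, part II: Coding based upon quadratic congruences. *IEEE Transactions on Aerospace and Electronic Systems, 17*.

Zilberstein, S., Charpillet, F., & Chassaing, P. (2003). Optimal sequencing of contract algorithms. *Annals of Mathematics and Artificial Intelligence, 39*, 1–18.
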